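# Which kernel two-sample statistics can be studentized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-MMD of Shekhar, Kim and Ramdas discards half of the Gram matrix and divides the remaining sum by an empirical standard error. The ratio is asymptotically $N(0,1)$ whatever the null distribution, at the cost of a factor $\sqrt2$ in signal-to-noise ratio. We ask which other weightings of the Gram matrix can be calibrated in this way. Provided no observation dominates, a suitable denominator exists if and only if the spectrum of the weight matrix is asymptotically symmetric about zero. For variance estimates that are sums of squares with diverging degrees of freedom, we also prove a rigidity theorem: correct asymptotic size at one level, for all null distributions, forces a Gaussian limit. Hence the factor $\sqrt2$ cannot be improved in this class, even at the single level $0.05$. Among weightings with the natural signs, every dense one that can be studentized splits the sample, and the cross-MMD is asymptotically the only one that attains the bound.

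## 1 Introduction

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent, and consider testing $H_0:P=Q$. Write $Z_1,\dots,Z_N$ for the pooled sample, with $N=n+m$. Given a positive definite kernel $k$, the standard unbiased estimates of the squared maximum mean discrepancy (MMD) of Gretton et al. (2012) have the form
$$U_A=\sum_{i,j=1}^N A_{ij}\,k(Z_i,Z_j). \tag{1}$$
Here $A$ is a deterministic symmetric matrix with zero diagonal and zero row sums. We call any such matrix a *design*.

The complete U-statistic has a null limit that depends on $P$, so it is usually calibrated by permutations. Shekhar, Kim and Ramdas (2022) split each sample in two and keep only the pairs that straddle the split. After studentization, their *cross-MMD* is asymptotically standard Gaussian, although its numerator in general is not. Its null variance is twice that of the complete statistic. They point out that the complementary design, which keeps only the pairs within each half, has no Gaussian limit.

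This raises a question about all designs at once: *for which $A$ can a denominator remove the dependence on $P$?* One might hope that more folds, smoother weights or a better variance estimate would recover some of the discarded information. We answer the question, and the answer shows that none of these modifications can do so.

**Remark 1.** Limits are taken as $\min(n,m)\to\infty$, and we suppress the dependence of designs on $N$. Our subject is *exact* asymptotic calibration of a statistic (1) by a denominator. The results do not restrict conservative tests, or nonlinear transformations such as permutation $p$-values.

**Paper outline.** Sections 1.1 and 1.2 summarize the results and the earlier work. Section 2 contains the formal statements, and Section 3 gives examples. The proofs are in the appendices.

### 1.1 Overview of the main results

The first result concerns tests that reject when $U_A>c_N\widehat\sigma$, where $\widehat\sigma^2$ is a sum of squares of many statistics of the form (1). Theorem 4 says that such a test cannot have the right size at just one level. If its size tends to some $\alpha<1/2$ for every $P$, then the studentized statistic is asymptotically Gaussian. It is enough to assume this for one fixed Gaussian kernel on the real line.

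Theorem 5 identifies the designs for which this can happen. They are those with
$$\operatorname{tr}(A^j)/\|A\|^j\to0\qquad\text{for every odd } j\ge3, \tag{2}$$
where $\|\cdot\|$ is the Frobenius norm. The same condition remains necessary if the denominator is an arbitrary positive random variable, even one chosen with knowledge of $P$, and the limit is any atomless law that does not depend on $P$.

We then draw the consequences. An unbiased design satisfying (2) has asymptotically at least twice the null variance of the complete statistic. With the natural signs, equality singles out the cross-MMD (Theorem 6), and a dense design satisfying (2) is nearly bipartite (Theorem 7). Finally, Theorem 9 shows that a single null distribution of moderate effective rank already exhibits the obstruction, with an explicit lower bound on the calibration error.

### 1.2 Comparisons to related work

**Cross U-statistics.** The closest works are Shekhar et al. (2022) and its one-sample predecessor, Kim and Ramdas (2024). They prove Gaussian limits and minimax *rate* optimality for the cross design. In the arXiv version of their paper, Kim and Ramdas leave open whether the constant $\sqrt2$ is a necessary price. Our results settle this for exactly calibrated studentized statistics of the form (1).

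**Other designs with Gaussian limits.** These include block statistics (Zaremba et al., 2013), sparse equireplicate designs (Miglioli and Awan, 2025), and the martingale MMD (Chatterjee and Ramdas, 2025; Li et al., 2026). Each of these works gives sufficient conditions for a family of designs whose variance inflation is unbounded. The studentized complete statistic is asymptotically Gaussian in suitable high-dimensional regimes (Gao and Shao, 2023), but not for a fixed kernel and distribution. We are not aware of an earlier necessary condition that allows a random denominator.

**Quadratic forms without studentization.** Limit laws for weighted degenerate U-statistics are classical (de Jong, 1987; O'Neil and Redner, 1993). For adjacency matrices and non-Rademacher inputs, Bhattacharya et al. (2022) show that a standardized quadratic form is asymptotically Gaussian exactly when $\|A\|_{\rm op}/\|A\|\to0$. Theorem 5 is the studentized counterpart: the eigenvalues need not be negligible, but they must cancel in pairs.

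**Techniques.** Theorem 4 is in the spirit of the work of Scheffé (1944) and Linnik (1968) on exactly similar tests in the Behrens–Fisher problem. Its proof leads to a polynomial moment problem. The passage from vanishing moments to a sum over inverse branches is standard there (Pakovich and Muzychuk, 2009; Gavrilov and Pakovich, 2014). In our case the weight has an essential singularity, and this is what forces rigidity. The eigenvalue inequality in Theorem 6 is the one behind Nosal's (1970) spectral form of Mantel's theorem. Lemma 13 is a Lindeberg replacement argument, as in Mossel et al. (2010).

## 2 Characterizing the studentizable statistics

A *null model* is a pair $(k,P)$ with $\mathbb E\sqrt{k(X,X)}<\infty$ and $0<\mathbb E\,\bar k(X,X')^2<\infty$. Here $X,X'\sim P$ are independent,
$$\bar k(x,y)=\langle k(x,\cdot)-\mu_P,\;k(y,\cdot)-\mu_P\rangle_k,$$
and $\mu_P$ is the kernel mean embedding. The *spectrum* of the model is the sequence $\lambda=(\lambda_1\ge\lambda_2\ge\dots\ge0)$ of eigenvalues of $\bar k$ on $L^2(P)$.

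Let $e$ be the unit vector with entries $\sqrt{m/(nN)}$ on the first sample and $-\sqrt{n/(mN)}$ on the second. For any design,
$$\mathbb E\,U_A=\frac{nm}{N}\,(e^\top Ae)\,\mathrm{MMD}^2(P,Q),\qquad \operatorname{Var}_{H_0}U_A=2\|A\|^2\sum_l\lambda_l^2 .$$
So the ratio of the mean to the null standard deviation is governed by the *efficiency*
$$\operatorname{eff}(A)=\frac{(e^\top Ae)_+^2}{\|A\|^2}\in[0,1].$$
For the complete statistic, $\operatorname{eff}\to1$.

The cross-MMD has design $A^\times=\frac12(uv^\top+vu^\top)$. The vector $u$ equals $1/n_1$ on $n_1=\lfloor n/2\rfloor$ of the $X$'s, equals $-1/m_1$ on $m_1=\lfloor m/2\rfloor$ of the $Y$'s, and vanishes elsewhere. The vector $v$ is the analogous contrast on the remaining observations. Here $\operatorname{eff}(A^\times)\to1/2$.

**Definition 2.** A sequence of nonzero designs is *regular* if $\max_i\sum_jA_{ij}^2=o(\|A\|^2)$. A *studentizer* is a statistic $\widehat\sigma=(\sum_sU_{B_s}^2)^{1/2}$, where $(B_s)$ is a finite family of designs, not all zero. It is *regular* if
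$$\frac{\max_i\sum_{s,j}(B_s)_{ij}^2}{\sum_s\|B_s\|^2}\to0
\qquad\text{and}\qquad
\mathrm{df}:=\frac{(\sum_s\|B_s\|^2)^2}{\sum_{s,t}\langle B_s,B_t\rangle^2}\to\infty .$$

Thus $\widehat\sigma^2$ may be any nonzero positive semidefinite quadratic form in the U-centered Gram matrix of Székely and Rizzo (2014), and $\mathrm{df}$ is its Satterthwaite degrees of freedom. The cross-MMD uses the regular studentizer
$$\widehat\sigma^2=\frac1{n_1^2}\sum_{i\le n_1}(f(X_i)-\bar f_X)^2+\frac1{m_1^2}\sum_{j\le m_1}(f(Y_j)-\bar f_Y)^2,$$
where $f=\sum_jv_jk(Z_j,\cdot)$ and the bars denote averages over the first halves. It has $\mathrm{df}\ge\min(n_1,m_1)-1$. We set a ratio to zero when its denominator vanishes.

**Definition 3.** A class of null models is *rich* if every nonzero, nonnegative, finitely supported sequence is, up to reordering, an $\ell^2$-limit of positive multiples of spectra from the class.

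The linear kernel with Gaussian data in all dimensions is a rich class. So is one fixed Gaussian or Laplace kernel on one fixed $\mathbb R^d$, as $P$ varies (Appendix A).

### 2.1 Exact calibration under the null hypothesis

Let $\Phi$ be the standard Gaussian distribution function, and let $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 4.** *Let $A$ and $\widehat\sigma$ be regular, let $c_N$ be constants, and fix $\alpha\in(0,1/2)$. Suppose that $\mathbb P(U_A>c_N\widehat\sigma)\to\alpha$ under every model in a rich class. Then, under every null model,*
$$z_{1-\alpha}\,\frac{U_A}{c_N\widehat\sigma}\ \xrightarrow{d}\ N(0,1).$$

The proof perturbs a flat spectrum by finitely many small spikes. If the size is insensitive to all such perturbations, then in the limit the numerator must be conditionally Gaussian given the denominator. This is the mechanism that the cross-MMD has by construction.

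The next result describes all designs that admit such a calibration.

**Theorem 5.** *Let $A$ be regular, let $\mathcal M$ be a rich class, and fix $\alpha\in(0,1/2)$. The following are equivalent.*

1. *There are a regular studentizer and constants $c_N$ such that $\mathbb P(U_A>c_N\widehat\sigma)\to\alpha$ under every model in $\mathcal M$.*
2. *There is a regular studentizer such that $U_A/\widehat\sigma\xrightarrow{d}N(0,1)$ under every null model.*
3. *There is an atomless law $\mathcal L$ such that, under every model in $\mathcal M$, $U_A/D_N\xrightarrow{d}\mathcal L$ for some positive random variables $D_N$. These may depend on the data and on the model in any way.*
4. *Condition (2) holds.*

The studentizer in statement 2 is explicit. It is obtained by pairing each positive eigenvalue of $A$ with a negative one (Appendix C).

### 2.2 Optimality of the cross-MMD

Call a regular sequence of designs *studentizable* if it satisfies the conditions of Theorem 5. Say that $A$ has *natural signs* if $A_{ij}\ge0$ within each sample and $A_{ij}\le0$ between the samples.

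**Theorem 6.** *Every studentizable sequence satisfies $\limsup\operatorname{eff}(A)\le1/2$. If it has natural signs and $\operatorname{eff}(A)\to1/2$, then there are balanced splits of the two samples whose cross-MMD designs satisfy*
$$\Big\|\frac{A}{\|A\|}-\frac{A^\times}{\|A^\times\|}\Big\|\to0 .$$

For dense designs, sample splitting is forced at every efficiency.

**Theorem 7.** *Suppose that $A$ has natural signs and $\max_{i,j}|A_{ij}|=O(\|A\|/N)$. Then $A$ is studentizable if and only if there are sets $I\subset\{1,\dots,N\}$ with*
$$\sum_{i,j\in I}A_{ij}^2+\sum_{i,j\notin I}A_{ij}^2=o(\|A\|^2).$$

In the high-dimensional Gaussian shift problem, efficiency determines the limiting power.

**Corollary 8.** *Consider a test as in Theorem 4, with $e^\top Ae\ge0$. Apply it with the linear kernel to $P=N(0,I_d)$ and $Q=N(\delta,I_d)$, where $d\to\infty$ at any rate and $\frac{nm}{N}\|\delta\|^2=\eta\sqrt{2d}$ for a fixed $\eta>0$. Its power is*
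$$\Phi\big(\eta\sqrt{\operatorname{eff}(A)}-z_{1-\alpha}\big)+o(1)\ \le\ \Phi\big(\eta/\sqrt2-z_{1-\alpha}\big)+o(1).$$
*The cross-MMD attains the bound. The complete statistic with its true null quantile has limiting power $\Phi(\eta-z_{1-\alpha})$.*

### 2.3 A lower bound at a single null distribution

The previous results quantify over a class of null models. For the efficiency bound, one model suffices.

**Theorem 9.** *Fix a null model with $\sum_l\lambda_l^2\ge40\lambda_1^2$. Let $A$ be regular with $\operatorname{eff}(A)\ge1/2$. Then, for any positive random variables $D_N$,*
$$\sup_x\big|\mathbb P(U_A/D_N\le x)-\Phi(x)\big|\ \ge\ \frac12-\mathbb P(U_A>0)\ \ge\ \frac{2\operatorname{eff}(A)-1}{50}\cdot\frac{\sum_l\lambda_l^3}{(\sum_l\lambda_l^2)^{3/2}}-o(1).$$
*For the linear kernel and Gaussian data, this holds for all $n$ and $m$, without regularity and without the $o(1)$ term.*

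For example, with the linear kernel, $P=N(0,I_d)$ and $d\ge40$, the error is at least $(2\operatorname{eff}(A)-1)/(50\sqrt d)$ at every sample size.

## 3 Examples

**Several folds.** Split both samples into $J$ equal folds, with $J$ fixed. Up to scaling and a negligible error, the block-MMD design has $J$ nonzero eigenvalues, all equal to $1$, so (2) fails. Keeping instead all pairs from different folds gives the eigenvalues $J-1,-1,\dots,-1$ and efficiency $1-1/J$. The sum of their cubes is $J(J-1)(J-2)$, so this design is studentizable only for $J=2$.

**Diffuse designs.** If $\|A\|_{\rm op}=o(\|A\|)$, then (2) holds and $\operatorname{eff}(A)\to0$. This covers the linear-time MMD and the block-MMD with $J\to\infty$. It also covers the martingale MMD, whose weights $1/\max(i,j)$ have bounded operator norm by Hardy's inequality, and squared Frobenius norm of order $\log n$.

**The condition $\mathrm{df}\to\infty$ is needed in Theorem 4.** Let $n=m$ be even and halve both samples. The four groups can be merged into two samples of size $n$ in three ways. Let $U_0,U_1,U_2$ be the resulting complete statistics, with $U_0$ the original one. Put
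$$U_A=U_0-\tfrac12(U_1+U_2),\qquad \widehat\sigma=\tfrac12|U_1-U_2|,$$
so that $\mathrm{df}=1$. Then $U_A>\widehat\sigma$ exactly when $U_0>\max(U_1,U_2)$. By exchangeability, the size tends to $1/3$ under every null model. Yet the three contrast vectors are orthogonal, so $\operatorname{eff}(A)\to2/3$. This test is a permutation test written as a ratio.

**A rank condition is needed in Theorem 9.** Take the linear kernel and $P=N(0,1)$. After scaling, $U_0,U_1,U_2$ converge to independent copies of $\chi_1^2-1$. The statistic $U_0-\frac23(U_1+U_2)$ has limiting efficiency $9/17>1/2$. It is positive with limiting probability $1-\sqrt{2/5}\,\exp(-1/4)>1/2$.

## 4 Conclusion and future work

A regular weighted sum of Gram matrix entries can be studentized exactly when the spectrum of its weights is asymptotically symmetric. The signal requires one large positive eigenvalue. Calibration then requires a negative eigenvalue of the same size, which doubles the variance. The cross-MMD has these two eigenvalues and no others.

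Two questions remain. The constant $40$ in Theorem 9 comes from crude estimates, and the sharp rank condition is unknown. It is also open what replaces (2) for degenerate U-statistics of higher degree, where the weights form a tensor.

## Appendix A Background

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent $N(0,I_N)$ vectors, and $\zeta$ is an $N(0,1)$ variable independent of everything else.

**Fact 10.** Let $f$ be a polynomial of degree at most two in $\xi$. Then $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$ (Janson, 1997, Chapter 5). If $\operatorname{Var}f=1$, then $\sup_x\mathbb P(|f-x|\le\delta)\le C\sqrt\delta$ for an absolute constant $C$ (Carbery and Wright, 2001). For symmetric $B$, the $j$-th cumulant of $\xi^\top B\xi$ is $2^{j-1}(j-1)!\operatorname{tr}B^j$.

**Fact 11** (Gil-Pelaez, 1951). If $W$ has no atom at $0$, then
$$\mathbb P(W>0)=\frac12+\frac1\pi\int_0^\infty \frac{\operatorname{Im}\mathbb E\exp(itW)}{t}\,dt .$$

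**Fact 12** (Goldreich et al., 1998). For each $\delta>0$ there is an integer $q$ with the following property. If a graph on $N\ge q$ vertices cannot be made bipartite by deleting at most $\delta N^2$ edges, then a uniformly random set of $q$ vertices induces a non-bipartite graph with probability at least $2/3$.

**Rich classes.** For the linear kernel and $P=N(0,\Sigma)$, the spectrum is that of $\Sigma$, so richness is immediate.

Now let $k(x,y)=k_0(x-y)$ on $\mathbb R^d$, with $k_0(0)=1$ and $k_0\to0$ at infinity. Given $b_1,\dots,b_r\ge0$ and a small $\epsilon>0$, put masses $\epsilon b_1,\dots,\epsilon b_r$ on $r$ points. Spread the remaining mass evenly over at least $\epsilon^{-4}$ further points. Let $\pi$ be this probability vector and $G$ the Gram matrix of the points.

The spectrum is that of $G^{1/2}(\operatorname{diag}\pi-\pi\pi^\top)G^{1/2}$, and $G\to I$ as the points move apart. Moreover
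$$\|\operatorname{diag}\pi-\pi\pi^\top-\epsilon\operatorname{diag}(b,0)\|=O(\epsilon^2).$$
Richness follows from the Hoffman–Wielandt inequality.

## Appendix B One level implies all levels (Theorem 4)

We first find the possible joint limits of $(U_A,\widehat\sigma)$. We then turn exact size into a functional equation, and solve that equation.

### B.1 Limit pairs

Let $A$ and $\widehat\sigma$ be regular. Rescale them so that
$$2\|A\|^2=2\sum_{s\ge1}\|B_s\|^2=1, \tag{3}$$
absorbing the scale factors in $c_N$. Put
$$S_N=\xi^\top A\xi,\qquad V_N=\sum_{s\ge1}(\xi^\top B_s\xi)^2 .$$
By Fact 10 and Minkowski's inequality, $S_N$ and $\sqrt{V_N}$ have $L^p$ norms at most $p$ for $p\ge2$.

Call any subsequential weak limit $(S,V)$ of $(S_N,V_N)$ a *limit pair*. All mixed moments converge along the subsequence. Hence $\mathbb ES=0$, $\mathbb ES^2=\mathbb EV=1$, and the same $L^p$ bounds hold. By Fact 10, $S$ has no atoms.

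For independent copies $(S_l,V_l)$ of $(S,V)$, define
$$R(\lambda)=\Big(\sum_l\lambda_lS_l,\ \big(\textstyle\sum_l\lambda_l^2V_l\big)^{1/2}\Big).$$
This satisfies
$$\mathbb E\|R(\lambda)-R(\lambda')\|^2\le2\|\lambda-\lambda'\|_{\ell^2}^2. \tag{4}$$

**Lemma 13.** *Along a subsequence with limit pair $(S,V)$, we have $(U_A,\widehat\sigma)\xrightarrow{d}R(\lambda)$ under every null model with spectrum $\lambda$.*

*Proof.* Set $B_0=A$ and $\mathbf B_{ij}=((B_s)_{ij})_{s\ge0}$. For a vector $y=(y_s)_{s\ge0}$, write $y_*=(y_s)_{s\ge1}$. For a symmetric $g\in L^2(P\otimes P)$ with $\mathbb Eg(x,X)=0$, let
$$T(g)=\sum_{i,j}\mathbf B_{ij}\,g(Z_i,Z_j).$$
By (3), $\mathbb E\|T(g)\|^2=2\|g\|_{L^2}^2$. Since all row sums vanish, $(U_A,\widehat\sigma)=(T_0(\bar k),\|T_*(\bar k)\|)$.

Truncate the eigenexpansion of $\bar k$ and approximate its eigenfunctions. This approximates $\bar k$ in $L^2$ by kernels $g=\sum_{l\le r}\lambda_l\psi_l\otimes\psi_l$ with bounded, centered, orthonormal $\psi_l$. By the identity above and (4), it suffices to prove the claim for such $g$. In that case
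$$T=\sum_{l\le r}\lambda_l\sum_{i,j}\mathbf B_{ij}x_{il}x_{jl},\qquad x_{il}=\psi_l(Z_i).$$

Take $\chi\in C_c^\infty(\mathbb R^2)$. The function $f(y)=\chi(y_0,\|y_*\|^2)$ has a third derivative whose operator norm is bounded independently of the dimension. Replace the vectors $x_i\in\mathbb R^r$ one at a time by standard Gaussian vectors.

At step $i$, the diagonal being zero, $T$ is affine in $x_i$ with coefficients $2\lambda_l\sum_j\mathbf B_{ij}x_{jl}$. The fourth moments of the norms of these coefficients are $O(\tau_i^2)$, where $\tau_i=\sum_j\|\mathbf B_{ij}\|^2$. The first two moments of $x_i$ are unchanged by the replacement, so $\mathbb Ef(T)$ changes by $O(\tau_i^{3/2})$. Since $\sum_i\tau_i=1$ and $\max_i\tau_i\to0$, the total change tends to zero.

With Gaussian inputs, $T=\sum_l\lambda_lT^{(l)}$, where the vectors $T^{(l)}=(\xi_l^\top B_s\xi_l)_{s\ge0}$ are independent. For $l\ne l'$,
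$$\mathbb E\langle T_*^{(l)},T_*^{(l')}\rangle^2=4\sum_{s,t\ge1}\langle B_s,B_t\rangle^2=1/\mathrm{df}\to0. \tag{5}$$
Thus $\|T_*\|^2=\sum_l\lambda_l^2\|T_*^{(l)}\|^2+o_P(1)$, and the claim follows. ∎

**Lemma 14.** *Suppose that every limit pair $(S,V)$ has the same mixed moments as $(\sqrt V\zeta,V)$. Then $U_A/\widehat\sigma\xrightarrow{d}N(0,1)$ under every null model.*

*Proof.* Let $\varepsilon$ be an independent random sign. The vectors $(S,\varepsilon\sqrt V)$ and $(\sqrt V\zeta,\varepsilon\sqrt V)$ have the same moments. By the $L^p$ bounds, the first has a finite moment generating function near $0$. So the two are equal in law, and $S$ is conditionally $N(0,V)$ given $V$.

Since $S$ has no atoms, $V>0$ almost surely. Conditioning on $(V_l)$ shows that the ratio of the two coordinates of $R(\lambda)$ is $N(0,1)$. Every subsequence has a further subsequence with a limit pair, so Lemma 13 completes the proof. ∎

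### B.2 The functional equation

**Lemma 15.** *Assume (3). Suppose that $\mathbb P(U_A>c_N\widehat\sigma)\to\beta$ under every model in a rich class, where either $0<\beta<1$ or $c_N\equiv0$. Then $c_N\to z:=\Phi^{-1}(1-\beta)$, and every limit pair satisfies*
$$\mathbb E\,\Phi\Big(z\sqrt{1+\textstyle\sum_{l\le r}\epsilon_l^2V_l}-\sum_{l\le r}\epsilon_lS_l\Big)=\Phi(z)\qquad\text{for all } r\ge1,\ \epsilon_1,\dots,\epsilon_r\ge0. \tag{6}$$

*Proof.* Write $c_N=\tan\omega_N$. Take a subsequence with limit pair $(S,V)$, and a further one on which $\omega_N\to\omega\in[-\pi/2,\pi/2]$. By Lemma 13 and the portmanteau theorem, $W=\langle(\cos\omega,-\sin\omega),R(\lambda)\rangle$ satisfies
$$\mathbb P(W>0)\le\beta\le\mathbb P(W\ge0) \tag{7}$$
for every spectrum $\lambda$ in the class.

Property (7) is preserved by positive scaling and by weak limits. By richness and (4), it holds for every nonzero, nonnegative, finitely supported $\lambda$. Take $\lambda=(\epsilon_1,\dots,\epsilon_r,J^{-1/2},\dots,J^{-1/2})$ with $J$ equal entries, and let $J\to\infty$. By the central limit theorem and the law of large numbers, (7) holds for
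$$W=\cos\omega\,\Big(\zeta+\sum_l\epsilon_lS_l\Big)-\sin\omega\,\Big(1+\sum_l\epsilon_l^2V_l\Big)^{1/2}.$$
The case $\epsilon=0$ excludes $\omega=\pm\pi/2$ and gives $\tan\omega=z$. In particular $W$ has no atoms, so (7) is an equality. Integrating out $\zeta$ gives (6). ∎

### B.3 Solving the equation

**Proposition 16.** *Let $(S,V)$ be any random vector with $V\ge0$ and finite moments of all orders. If (6) holds for one $z\ne0$, then $(S,V)$ has the same mixed moments as $(\sqrt V\zeta,V)$.*

*Proof.* **Step 1: polynomial identities.** Let $F(q,v)=\Phi(z\sqrt{1+v}-q)$. All its derivatives are bounded on $\mathbb R\times[0,\infty)$. For a polynomial $H(x,y)$, put $\ell(H)=H(\partial_q,\partial_v)F(0,0)$. Define
$$M_j(x,y)=\sum_{a+2b=j}\frac{\mathbb E[S^aV^b]}{a!\,b!}\,x^ay^b .$$
This is the coefficient of $\epsilon^j$ in the formal series $\mathbb E\exp(\epsilon xS+\epsilon^2yV)$.

The left side of (6) is a smooth function of $(\epsilon_1,\dots,\epsilon_r)$, and it is constant on the positive orthant. Its Taylor coefficient of $\epsilon_1^j\cdots\epsilon_r^j$ at the origin is $\ell(M_j^r)$. Hence
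$$\ell(M_j^r)=0\qquad\text{for all } j,r\ge1. \tag{8}$$

Let $L=y+x^2/2$. The formal series for $(\sqrt V\zeta,V)$ is $\mathbb E\exp(\epsilon^2LV)$, whose coefficients are $M_j(0,L)$. It therefore suffices to show that $M_j$, written as a polynomial in $x$ and $L$, does not involve $x$.

Fix $j\ge1$. By homogeneity there are coefficients $b_h$ with
$$M_j^2=\sum_{h=0}^jb_h\,(x^2/2)^h(-L)^{j-h}.$$
We must show that the polynomial $p(w)=\sum_hb_hw^h$ is constant.

**Step 2: a contour integral for $\ell$.** For $t\ge0$,
$$\mathbb E\,F(q+\sqrt t\,\zeta,\,t)=\Phi\big(z-q/\sqrt{1+t}\big).$$
Differentiating the left side in $t$ applies the operator $\partial_v+\frac12\partial_q^2$ to $F$. Differentiate $2h$ times in $q$ and $D-h$ times in $t$, at $q=t=0$. For $D\ge1$ and $0\le h\le D$, this gives
$$\ell\big((x^2/2)^h(-L)^{D-h}\big)=(D-1)!\;h\,g_h,\qquad g_h:=\frac{\Phi^{(2h)}(z)}{2^hh!}.$$

By the heat equation, the $g_h$ are the Taylor coefficients of $t\mapsto\Phi(z/\sqrt{1+t})$. So for complex $|w|>1$,
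$$G(w):=\sum_{h\ge0}g_hw^{-h}=\Phi(z\,s(w)),\qquad s(w)=(1+1/w)^{-1/2}.$$
Moreover $hg_h=-\frac1{2\pi i}\oint_{|w|=2}w^hG'(w)\,dw$. Applying (8) to $M_j^{2r}$, with $D=jr$, we obtain
$$\oint_{|w|=2}p(w)^r\,G'(w)\,dw=0\qquad\text{for all } r\ge0, \tag{9}$$
the case $r=0$ being trivial. Direct differentiation gives
$$G'(w)=\frac{z\,\Phi'(z)}{2\,s(w)\,(w+1)^2}\,\exp\Big(\frac{z^2}{2(w+1)}\Big).$$

**Step 3: a sum over roots.** Suppose that $p$ is not constant. For large $|u|$, a geometric series and (9) give
$$\oint_{|w|=2}\frac{G'(w)}{p(w)-u}\,dw=0 .$$
For such $u$, the roots $w_i$ of $p(w)=u$ are simple and lie outside the circle. The integrand is $O(|w|^{-3})$ at infinity. Since $z\ne0$, the residue theorem yields
$$\sum_i\frac{\exp\big(z^2/(2(w_i+1))\big)}{s(w_i)\,(w_i+1)^2\,p'(w_i)}=0. \tag{10}$$

**Step 4: the essential singularity.** Write $p(w)-p(-1)=\gamma(w+1)^\nu(1+O(w+1))$ near $w=-1$, with $\gamma\ne0$ and $\nu\ge1$. Move $u$ along the ray
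$$u(t)=p(-1)+\gamma\,t^\nu\exp(i\nu\omega),\qquad t>0 .$$
Choose $|\omega|<\pi/(2\nu)$ so that this open ray avoids $p(0)$ and all critical values of $p$. Only finitely many $\omega$ are excluded.

The roots $w_i(t)$ are then simple, analytic in $t$, and never equal to $0$ or $-1$. Each $s(w_i(t))$ therefore continues analytically from large $t$ to all $t>0$, with modulus $|w_i/(w_i+1)|^{1/2}$. So (10) holds for all $t>0$.

Let $t\downarrow0$. Exactly $\nu$ roots tend to $-1$. They can be labelled by $a=0,\dots,\nu-1$ so that
$$\operatorname{Re}\frac1{w_a+1}=\frac{\cos(\omega+2\pi a/\nu)}{t}+O(1).$$
The other roots stay away from $-1$, so their numerators in (10) are bounded. By the Puiseux expansions of the roots, every denominator in (10) has modulus between $t^C$ and $t^{-C}$, for some $C$ and all small $t$.

By the choice of $\omega$, the number $\cos\omega$ is positive and strictly larger than the other cosines. So the term $a=0$ is exponentially larger than all the others, which contradicts (10). Hence $p$ is constant. ∎

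*Proof of Theorem 4.* Normalize as in (3). Lemma 15 gives $c_N\to z_{1-\alpha}\ne0$, and gives (6) for every limit pair. Apply Proposition 16 and Lemma 14. ∎

## Appendix C The characterization (Theorem 5)

Theorem 4 gives $1\Rightarrow2$, and $2\Rightarrow1$ is immediate. For $2\Rightarrow3$, replace $\widehat\sigma$ by $1$ on the event $\{\widehat\sigma=0\}$, whose probability tends to zero. Normalize $2\|A\|^2=1$ in what follows.

### C.1 Necessity ($3\Rightarrow4$)

A positive denominator does not change the sign. So $\mathbb P(U_A>0)\to\mathcal L((0,\infty))$ under every model in $\mathcal M$. Apply Lemma 15 with $c_N\equiv0$ and any regular studentizer. With $r=1$, it gives $\mathbb E\,\Phi(-\epsilon S)=1/2$ for all $\epsilon\ge0$.

Since $\Phi^{(j)}(0)\ne0$ for odd $j$, differentiation at $\epsilon=0$ shows that all odd moments of $S$ vanish. Hence so do its odd cumulants. This holds for every limit pair, so Fact 10 gives (2).

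### C.2 Sufficiency ($4\Rightarrow2$)

**Step 1: pairing the eigenvalues.** Let $a_1\ge\dots\ge a_{N-1}$ be the eigenvalues of $A$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $u_j$. We claim that
$$\delta_N:=\max_j|a_j+a_{N-j}|\to0 .$$

Let $f$ be continuous, odd, and zero near the origin. On $[-1,1]$, the function $f(a)/a^2$ is a uniform limit of odd polynomials. Since $\sum_ia_i^2\le1$, condition (2) gives $\sum_if(a_i)\to0$.

Suppose the claim fails. Pass to a subsequence, and replace $A$ by $-A$ if necessary. We then have indices $j\le N/2$ with $a_j+a_{N-j}\ge\delta>0$ and $a_j\to x\ge\delta/2$. Choose $f$ nondecreasing, equal to $0$ on $[0,x-\delta/4]$ and to $1$ on $[x-\delta/8,\infty)$. Eventually at least $j$ eigenvalues have $f(a_i)=1$, and at most $j-1$ have $f(a_i)<0$. So $\sum_if(a_i)\ge1$, a contradiction.

For $j<N/2$, put
$$w_j=\sqrt{\frac{a_j^2+a_{N-j}^2}{2}},\qquad g_j=\frac{u_j+u_{N-j}}{\sqrt2},\qquad h_j=\frac{u_j-u_{N-j}}{\sqrt2},$$
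$$A'=\sum_jw_j(g_jh_j^\top+h_jg_j^\top),\qquad M=4\sum_jw_j^2\,g_jg_j^\top .$$
The matrix $A'$ has eigenvalue $w_j$ on $u_j$ and $-w_j$ on $u_{N-j}$. Therefore $\|A-A'\|_{\rm op}\le2\delta_N$ and $\operatorname{tr}M=2\|A'\|^2\to1$. Given the variables $g_j^\top\xi$, the form $\xi^\top A'\xi$ is exactly $N(0,\xi^\top M\xi)$.

**Step 2: the studentizer.** Let $\Pi$ be the orthogonal projection of symmetric matrices onto designs, and let $K$ be the pooled Gram matrix. Define
$$\widehat\sigma^2=\frac4N\sum_jw_j^2\,\|(\Pi K)g_j\|^2 .$$
This is the studentizer with designs $\Pi C_{ij}$, where
$$C_{ij}=\frac{w_j}{\sqrt N}\big(\mathbf 1_{\{i\}}g_j^\top+g_j\mathbf 1_{\{i\}}^\top\big),\qquad i\le N,\ j<N/2 .$$

We first show that the projection has a negligible effect. For $N\ge4$ and any symmetric $C$,
$$\|C-\Pi C\|\lesssim\|\operatorname{diag}C\|+\|C\mathbf 1\|/\sqrt N .$$
Indeed, delete the diagonal of $C$ and let $\rho$ be the resulting vector of row sums. Solve $((N-2)I+\mathbf 1\mathbf 1^\top)b=\rho$, and subtract $b_i+b_{i'}$ from each off-diagonal entry $(i,i')$. The result is a design, and this last correction has norm at most $2\sqrt N\|\rho\|/(N-2)$.

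Since $g_j\perp\mathbf 1$, the bound gives
$$\sum_{i,j}\big(\|C_{ij}-\Pi C_{ij}\|^2+(\operatorname{tr}C_{ij})^2\big)=O(1/N). \tag{11}$$
The studentizer is therefore regular, and satisfies (3) up to a factor tending to one, by the following three estimates.

- We have $2\sum_{i,j}\|C_{ij}\|^2=(1+1/N)\operatorname{tr}M\to1$.
- The squared norms of the $t$-th rows of the $C_{ij}$ sum to $O(1/N+\sum_jw_j^2g_{jt}^2)$. This tends to zero uniformly in $t$, because $\sum_jw_j^2g_{jt}^2\le\|A'\mathbf 1_{\{t\}}\|^2\le(\|A\mathbf 1_{\{t\}}\|+2\delta_N)^2$.
- The map $(c_{ij})\mapsto\sum c_{ij}\Pi C_{ij}$ has norm at most $2\max_jw_j/\sqrt N$, so $\mathrm{df}\gtrsim N$.

**Step 3: the limit pairs.** We have $\sum_{i,j}(\xi^\top C_{ij}\xi)^2=(\|\xi\|^2/N)\,\xi^\top M\xi$. So (11) gives $V_N=\xi^\top M\xi+o_P(1)$.

For fixed real $s,t$ and every $r\ge1$,
$$\operatorname{tr}(sA+tM)^r-\operatorname{tr}(sA'+tM)^r\to0 .$$
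For $r=1$ the difference is zero. For $r=2$, use $\|A\|^2-\|A'\|^2\to0$ and $|\operatorname{tr}((A-A')M)|\le2\delta_N\operatorname{tr}M$. For $r\ge3$, use
$$|\operatorname{tr}E^r-\operatorname{tr}F^r|\le r\|E-F\|_{\rm op}\max(\|E\|,\|F\|)^{r-1}.$$

By Fact 10, the mixed moments of $(\xi^\top A\xi,\xi^\top M\xi)$ and of $(\xi^\top A'\xi,\xi^\top M\xi)$ differ by $o(1)$. By the conditional normality in Step 1, every limit pair has the moments of $(\sqrt V\zeta,V)$. Lemma 14 completes the proof. ∎

## Appendix D Optimality of the cross-MMD

### D.1 Proof of Theorem 6

Normalize $\|A\|=1$. Let $a_+$ and $-a_-$ be the largest and smallest eigenvalues. Then $a_+^2\ge\operatorname{eff}(A)$, and
$$\operatorname{tr}A^3\ \ge\ a_+^3-a_-(1-a_+^2)\ \ge\ a_+^3-(1-a_+^2)^{3/2}. \tag{12}$$
By (2), $\limsup a_+^2\le1/2$. This proves the bound.

Suppose that $\operatorname{eff}(A)\to1/2$. Then (12) forces both $a_+$ and $a_-$ to tend to $1/\sqrt2$. Let $f\perp\mathbf 1$ be a unit eigenvector for $-a_-$, and put $C=(ee^\top-ff^\top)/\sqrt2$. We have $\langle A,C\rangle\to1$ and $\|C\|^2=1-(e^\top f)^2$. Hence $e^\top f\to0$ and $\|A-C\|\to0$.

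Let $g$ take the value $g_i=f_i/e_i$ with probability $e_i^2$, so that $\mathbb Eg^2=1$. Let $g'$ be an independent copy. Natural signs mean $e_ie_jA_{ij}\ge0$, whereas $C_{ij}=e_ie_j(1-g_ig_j)/\sqrt2$. Therefore
$$\mathbb E(gg'-1)_+^2\le2\|A-C\|^2\to0 .$$
Now $(gg'-1)_+\ge(g-1)_+(g'-1)_+$, and the same holds with $-g,-g'$. It follows that $\mathbb E(|g|-1)_+^2\to0$. By $\mathbb Eg^2=1$ and Cauchy–Schwarz,
$$\mathbb E(1-|g|)_+^2\le\mathbb E(1-g^2)_+=\mathbb E(g^2-1)_+\to0 .$$
So there are signs $\varepsilon_i$ with $\sum_ie_i^2(g_i-\varepsilon_i)^2\to0$.

Since $f\perp\mathbf 1$, the average of the $g_i$ over either sample equals $e^\top f=o(1)$. The averages $\bar\varepsilon_X,\bar\varepsilon_Y$ of the signs thus satisfy $\frac mN|\bar\varepsilon_X|+\frac nN|\bar\varepsilon_Y|\to0$. Hence we can balance the signs within each sample by changing them on a set of $e_i^2$-measure $o(1)$.

Let $e^+$ and $e^-$ be the restrictions of $e$ to the two resulting halves. Then $e=e^++e^-$ and $\|f-(e^+-e^-)\|\to0$. So $C$ is within $o(1)$ of $\sqrt2\,(e^+e^{-\top}+e^-e^{+\top})$. This matrix equals $A^\times/\|A^\times\|$ for even $n$ and $m$, and is within $o(1)$ of it in general. ∎

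### D.2 Proof of Theorem 7

Normalize $\|A\|=1$, so that $|A_{ij}|\le c/N$ for a constant $c$. Such a sequence is regular.

If the sets $I$ exist, then $A$ is within $o(1)$ in Frobenius norm of a matrix supported on $(I\times I^c)\cup(I^c\times I)$. Odd powers of such a matrix have trace zero, so (2) holds.

Conversely, assume (2). By the sign condition, $A$ is conjugate to $(|A_{ij}|)$ through a diagonal matrix of signs. Fix $\delta>0$, and join $i$ to $j$ when $|A_{ij}|\ge\delta/N$. For odd $r$, this graph has at most $(N/\delta)^r\operatorname{tr}A^r=o(N^r)$ cycles of length $r$. A random vertex set of any fixed size therefore induces a bipartite graph with probability tending to one.

By Fact 12, for large $N$ there is a set $I$ such that at most $\delta N^2$ edges lie inside $I$ or inside $I^c$. The sum in the theorem is then at most $\delta^2+2c^2\delta$. Since $\delta$ is arbitrary, the result follows. ∎

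### D.3 Proof of Corollary 8

Normalize as in (3), so that $c_N\to z_{1-\alpha}$ by Lemma 15. Put $\vartheta^2=\eta\sqrt{2d}$. Rotate $\delta$ onto the first axis and use the zero row sums. In the notation of Lemma 13,
$$(U_{B_s})_{s\ge0}\ \overset d=\ \sum_{l\le d}T^{(l)}+2\vartheta\,(e^\top B_s\xi_1)_{s\ge0}+\vartheta^2(e^\top B_se)_{s\ge0}.$$
Divide by $\sqrt d$ and consider the three terms in turn.

In the first term, coordinate $0$ tends to $N(0,1)$ by Lyapunov's theorem. The norm of the remaining coordinates tends to $1$ in probability, by the law of large numbers and (5).

The second term has mean square $O(\vartheta^2/d)=o(1)$.

In the third term, coordinate $0$ equals $\eta\sqrt{\operatorname{eff}(A)}$. The remaining coordinates are negligible, because
$$\sum_{s\ge1}\langle B_s,ee^\top\rangle^2\le\Big(\sum_{s,t\ge1}\langle B_s,B_t\rangle^2\Big)^{1/2}=\frac1{2\sqrt{\mathrm{df}}}.$$

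This proves the power formula, and Theorem 6 gives the bound. The cross-MMD is covered because its limit pair is $(\zeta'\zeta,\zeta'^2)$, with $\zeta'$ an independent standard Gaussian, so that Lemma 14 applies. The statement for the complete statistic follows from the calculation for coordinate $0$, using the case $\eta=0$ to identify its null quantile. ∎

## Appendix E A single null distribution (Theorem 9)

The first inequality is the case $x=0$ of the supremum. For the second, put $W=\sum_l\lambda_l\,\xi_l^\top A\xi_l$.

For the linear kernel and Gaussian data, $U_A$ has exactly the law of $W$. In general, Lemma 13, applied with any regular studentizer, shows that the normalized $U_A$ and $W$ have the same limit along every subsequence with a limit pair. That limit has no atoms. So $\mathbb P(U_A>0)-\mathbb P(W>0)\to0$, and it suffices to bound $\mathbb P(W>0)$ for fixed $A$.

**Step 1: inversion.** Scale so that $\lambda_1=1$ and the largest eigenvalue of $A$ is $a_1=1$. Put
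$$v=\sum_ia_i^2,\quad \kappa=\sum_ia_i^3,\quad r=\sum_l\lambda_l^2,\quad s=\sum_l\lambda_l^3,\quad p=\frac{rv}4,\quad b=\frac{\kappa s}6 .$$
Then $1\le v\le1/\operatorname{eff}(A)\le2$. Hence all $|a_i|\le1$, $p\ge10$ and $b\le2p/3$.

Since $\operatorname{tr}A=0$, the variable $W$ is a sum of independent centered $\chi_1^2$ variables with weights $a_i\lambda_l$. As in Imhof (1961), Fact 11 gives
$$\frac12-\mathbb P(W>0)=\frac1\pi\int_0^\infty\rho(t)\,\frac{\sin\theta(t)}{t}\,dt,$$
where
$$\rho(t)=\prod_{i,l}(1+a_i^2\lambda_l^2t^2)^{-1/4},\qquad\theta(t)=\frac12\sum_l\Psi(\lambda_lt),\qquad\Psi(x)=\sum_i\big(a_ix-\arctan(a_ix)\big).$$
For $c\in[0,1]$ we have $c\log(1+t^2)\le\log(1+ct^2)\le ct^2$. Therefore
$$\exp(-pt^2)\le\rho(t)\le(1+t^2)^{-p}.$$

**Step 2: the phase is controlled by $\kappa$.** Let $\tau$ equal $-a_i$ with probability $a_i^2$ for $i\ge2$, and equal $0$ with the remaining probability $2-v$. This is where efficiency at least $1/2$ is used. Then $|\tau|\le1$, $\kappa=\mathbb E(1-\tau)\ge0$, and
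$$\frac{\Psi'(x)}{x^2}=\mathbb E\Big[\frac1{1+x^2}-\frac{\tau}{1+\tau^2x^2}\Big]=\mathbb E\Big[(1-\tau)\,\frac{1-\tau x^2}{(1+x^2)(1+\tau^2x^2)}\Big].$$
The last fraction has modulus at most $1$. It is also at least $1-3x^2$: for $x\le1$ it is at least $(1-x^2)^3$, and for $x>1$ it is at least $-1$.

Integrating and using $\sum_l\lambda_l^5\le s$, we get
$$|\theta(t)|\le bt^3,\qquad\theta(t)\ge bt^3\big(1-\tfrac95t^2\big).$$
Consequently $\sin\theta(t)\ge bt^3-\frac95bt^5-\frac16b^3t^9$.

**Step 3: the integrals.** Use the lower bound on $\rho$ for the positive term and the upper bound for the two negative terms. The required integrals are
$$\int_0^\infty t^2\exp(-pt^2)\,dt=\frac{\sqrt\pi}{4p^{3/2}},\qquad\int_0^\infty\frac{t^{2j}\,dt}{(1+t^2)^p}=\frac{\Gamma(j+\frac12)\Gamma(p-j-\frac12)}{2\,\Gamma(p)} .$$
With $b\le2p/3$, they give
$$\frac12-\mathbb P(W>0)\ \ge\ \frac{b}{4\sqrt\pi\,p^{3/2}}\Big[1-\frac{27}{10}\,\frac{p^{3/2}\Gamma(p-\frac52)}{\Gamma(p)}-\frac{35}{36}\,\frac{p^{7/2}\Gamma(p-\frac92)}{\Gamma(p)}\Big].$$

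For $c>0$, the function $p^c\,\Gamma(p-c)/\Gamma(p)$ decreases on $p>c$, because $(\log\Gamma)''(x)>1/x$. So both subtracted terms are largest at $p=10$, where they are below $0.441$ and $0.444$. The bracket therefore exceeds $0.11$, and
$$\frac12-\mathbb P(W>0)\ \ge\ \frac{0.11}{3\sqrt\pi}\cdot\frac{\kappa}{v^{3/2}}\cdot\frac{s}{r^{3/2}}\ \ge\ \frac1{50}\cdot\frac{\kappa}{v^{3/2}}\cdot\frac{s}{r^{3/2}} .$$

Finally, write $E=\operatorname{eff}(A)$. By (12),
$$\frac{\kappa}{v^{3/2}}\ge E^{3/2}-(1-E)^{3/2}\ge2E-1 .$$
The last step uses $x^3-y^3=(x-y)(1+xy)\ge x^2-y^2$, which holds when $x\ge y\ge0$ and $x^2+y^2=1$. ∎
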